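\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\>{\ensuremath{\rangle}}
\def\<{\ensuremath{\langle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Risk}{\mathrm{Risk}}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}

\title{Quantum Cheat Sensitivity under Repeated Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum privacy-preserving perceptron of Ying, Ying and Feng protects a $d$-bit record by hiding it at a random position among quantum tests. Training visits the same record many times. We determine how small the risk of detection can be for a data user who reads the whole record in $T$ visits. Suppose that a visit has $r$ rounds, that the record is sent in round $j$ with probability $p_j$, and that the data provider can check the answers. If $\sqrt{p_r}\le\sqrt{p_1}+\cdots+\sqrt{p_{r-1}}$, as in the published system, the least risk is $\Theta(1/(dT))$ for all $T\ge2$. Otherwise it is $e^{-\Theta(\sqrt T)}/d$ for $2\le T\le d^2$, far below the $1/T$ rate of Zeno attacks. The lower bounds hold against arbitrary quantum strategies for extracting the record from the quantum rounds.
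\end{abstract}

\section{Introduction}
A cheat-sensitive protocol \cite{HK} lets a dishonest party read a secret, but only at the risk of being caught. A common construction hides the real message among test states that reading would disturb. It is used in quantum private queries \cite{GLM} and in the privacy-preserving perceptron of Ying, Ying and Feng \cite{YYF}. In the latter, Alice answers each query by sending Bob one training record and two tests in random order. If Bob measures the whole record, he is caught with probability about $1/2$. He therefore obtains about one record before she stops \cite[Theorem 4.2 and Corollary 5.1]{YYF}.

A perceptron, however, passes over its training set many times. The tests are new in each pass, while the record stays the same. This paper asks what risk remains if Bob keeps a quantum memory between passes, and whether the distribution of the order matters. For a $d$-bit record queried $T$ times, the answers are as follows.
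\begin{itemize}
\item For the uniform order of \cite{YYF}, the least risk is constant for $T=1$ and $\Theta(1/(dT))$ for $T\ge2$. Thus two passes make the whole record about as cheap as one measured bit, and $T$ passes expose $\Theta(dT)$ records.
\item If the record is sent in round $j\in\{1,\dots,r\}$ with probability $p_j$, the same law for $T\ge2$ holds exactly when
\begin{equation}\label{eq:bal}
\sqrt{p_r}\le\sqrt{p_1}+\cdots+\sqrt{p_{r-1}}.
\end{equation}
\item When \eqref{eq:bal} fails, the least risk is $e^{-\Theta(\sqrt T)}/d$ for $2\le T\le d^2$. Bob amplifies a faint trace of the record by repeatedly giving up part of it to find out, coherently, whether the record has already arrived.
\end{itemize}

Section \ref{sec:pre} fixes the model. Section \ref{sec:att} describes the attacks, and Section \ref{sec:priv} gives the matching lower bounds. Section \ref{sec:per} applies them to the perceptron. The theorems are proved in the Appendix.

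\subsection{Related Works}
The closest attack is that of Nagaj, Sattath, Brodutch and Unruh \cite{NSBU} on Wiesner's money. Building on interaction-free measurement \cite{Kwiat} and protective measurement, it adds up $T$ weak interactions at risk $O(1/T)$. Lin and Lin \cite{LL} proved that the $1/T$ rate is optimal in their bomb query model. The first step of our first attack uses this idea. We add the optimal factor $1/d$, and a second mechanism whose risk decays faster than any power of $T$. In \cite{NSBU} the same quantum state is tested repeatedly, and replacing it stops the attack. Here the tests are already replaced in every query.

Giovannetti, Lloyd and Maccone \cite{GLM} proved an information--disturbance bound for one execution of their protocol, assuming that answers can be checked. They also showed that undetectable cheating is possible without this assumption; see \cite{HW} for a general attack. Wiesner et al.\ \cite{Wies} limit the security of a single run of cut-and-choose state verification. Xu et al.\ \cite{Xu} bound the probability of escaping many decoys, assuming a fixed detection rate for each attacked decoy. We know of no earlier appearance of the threshold \eqref{eq:bal} or the rate $e^{-\Theta(\sqrt T)}$ in this setting.

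Our attacks use quantum fingerprints \cite{BCWW} encoded in coherent states \cite{AL}, and the nulling displacement of Kennedy's receiver \cite{Ken}. Their queues resemble \AA berg's coherence reservoir \cite{Ab}. The lower bounds track inner products, as in the adversary method \cite{Amb}.

\section{Preliminary}\label{sec:pre}
\subsection{The Data System}
Alice holds $x\in\{0,1\}^d$; for $k$ attributes of $n$ bits, $d=nk$. A message consists of a result qubit and $d$ data qubits. An honest Bob with classifier $f$ applies $U_f|a\>|z\>=(-1)^{af(z)}|a\>|z\>$ and returns the message. For $b\in\{0,1\}$, write
$$|z;b\>=|b\oplus z_1\oplus\cdots\oplus z_d\>|z\>.$$
The data state is $|+\>|x\>=(|x;0\>+|x;1\>)/\sqrt2$. Up to a global sign, the test state of \cite{YYF} is
\begin{equation}\label{eq:test}
\tau^s=(|y;b\>+s|y';b\>)/\sqrt2 .
\end{equation}
The \emph{class} $b$, the sign $s=\pm1$ and the directed edge $(y,y')$ of the cube are uniform and independent.

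A \emph{schedule} is a probability vector $p=(p_1,\dots,p_r)$ with $r\ge2$ positive entries. In one \emph{call}, Alice secretly draws a position $i\sim p$ and a test state. She sends the data state in round $i$ and a copy of the test state in each other round, waiting for each message to return before sending the next. Different calls use independent coins. In \cite{YYF}, $p=(\frac13,\frac13,\frac13)$. We call a schedule \emph{balanced} if it satisfies \eqref{eq:bal}, and \emph{late} otherwise.

We give Alice the strongest form of her tests: in every round she projects onto the state that an honest Bob would return, and terminates on failure.

\begin{rem}
The system of \cite{YYF} checks the data qubits and compares the two test answers. It accepts whenever ours does, so our attacks apply to it unchanged. Lower bounds need the stronger check, for the reason given in \cite{GLM}. Indeed, Bob could use the parity $f_a(z)=a\cdot z \bmod 2$ throughout a call, with $a$ in uniform superposition. The two test answers would always agree, and a Hadamard measurement of $a$ would return a uniform element of the span of $x$ and one test string.
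\end{rem}

\subsection{Privacy Metric}
We count only what leaks through the quantum rounds. Thus $x$ is uniform, the classifiers are fixed in advance, and Bob receives no classical messages. He may use any quantum memory and any operations.

\begin{defi}
$\Risk_p(d,T)$ is the infimum of the termination probability over all $T$-call strategies that, with probability at least $0.95$, avoid termination and output $x$. It is $1$ if there is no such strategy.
\end{defi}

\begin{prob}
How does $\Risk_p(d,T)$ depend on $d$, $T$ and $p$?
\end{prob}

Throughout, $c,C,d_0$ and all implied constants are positive and depend only on $p$. We assume $d\ge d_0$.

\section{Two Attacks on the Data System}\label{sec:att}
\subsection{The Design Idea}
A test notices only the difference between Bob's actions on two neighbouring strings. Bob can therefore take a fingerprint that changes little along an edge. Since a random string hardly matches this fingerprint, he can later act strongly on whatever does match it. This is the first attack. The second also exploits the fact that each call contains the record exactly once.

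\begin{exam}\label{ex:two}
Let $r=2$. Bob has one queue of optical modes for each string. Suppose that the queue of $x$ holds weak coherent pulses of known amplitude $\eta$, and the others are empty. The pulses may be far too weak to tell him $x$.

In round 1, the incoming string moves one pulse from its own queue to an empty \emph{flag} mode. Bob then changes the flag amplitude from $\alpha$ to $\eta-\alpha$. The flag is now empty if the record has arrived, and holds a pulse if it has not. In round 2, the incoming string moves the flag into its own queue.

A test that avoids $x$ meets only empty modes, so it is not disturbed at all. Meanwhile the queue of $x$ loses a pulse with probability $p_1$ and gains one with probability $p_2$. If $p_2>p_1$, it tends to grow.
\end{exam}

For general $r$, release amplitude $\eta_j$ into a separate flag in round $j<r$. The vectors $\eta_je_j$ lie on a hyperplane at distance $\eta_r=(\sum_{j<r}\eta_j^{-2})^{-1/2}$ from the origin. Hence one displacement empties the normal mode whenever the record has arrived, and leaves amplitude $\eta_r$ there otherwise. By Cauchy--Schwarz, the gain $p_r\eta_r^2$ can exceed the loss $\sum_{j<r}p_j\eta_j^2$ exactly when $p$ is late.

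\subsection{Notations in the Attacks}
Bob's memory starts in the vacuum. We describe it by a real vector $\alpha$, standing for the multimode coherent state $|\alpha\>$, where $\<\alpha|\beta\>=e^{-|\alpha-\beta|^2/2}$. Every affine isometry $F$ is implemented by a unitary $|\alpha\>\mapsto|F(\alpha)\>$. In each round Bob applies $U_f$ honestly, together with such a map $F_z$ controlled by the string $z$ in the data qubits.

The \emph{fingerprint of level $m$} is the unit vector
$$\varphi_m(z)=\binom dm^{-1/2}\Big((-1)^{\sum_{j\in J}z_j}\Big)_{J\subseteq\{1,\dots,d\},\,|J|=m}.$$
On every edge, $|\varphi_m(y)-\varphi_m(y')|^2=4m/d$. The \emph{full fingerprint} $\varphi_*(z)$ is the basis vector indexed by $z$ in an \emph{output register} $\R^{2^d}$.

To \emph{transfer} from $\varphi$ to $\varphi'$ in $L$ calls, Bob rotates by $\pi/(2L)$ from $\varphi(z)$ towards $\varphi'(z)$ in every round. The two fingerprints lie in separate registers. To \emph{read}, he counts photons in the output register and outputs $z$ if $z$ is the only occupied mode.

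\subsection{Attack Description}
\begin{figure}[ht]
\centering
\fbox{\parbox{0.95\textwidth}{
Let $L=\max\{1,\lfloor T/3\rfloor\}$.
\begin{enumerate}
\item For $L$ calls, add $(3/L)\varphi_1(z)$ in every round.
\item If $T\ge3$, transfer from $\varphi_1$ to $\varphi_2$ in $L$ calls, and then from $\varphi_2$ to $\varphi_*$ in $L$ calls. If $T=2$, transfer from $\varphi_1$ to $\varphi_*$ in one call.
\item Read.
\end{enumerate}}}
\caption{The fingerprint attack.}\label{fig:one}
\end{figure}

\begin{thm}\label{thm:A1}
For every schedule, every $T\ge2$ and every $x$, the attack in Figure \ref{fig:one} causes termination with probability at most $C/(dT)$. It outputs $x$ without termination with probability at least $0.99$.
\end{thm}

Now let $p$ be late. Put $S=\sum_{j<r}\sqrt{p_j}$, $w_j=p_j^{-1/2}$ for $j<r$, and $w_r=1/S$. Then $u=(\sqrt{w_r/w_j})_{j<r}$ is a unit vector, and $p_rw_r>S=\sum_{j<r}p_jw_j$. Fix $\kappa>0$ such that
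$$\lambda_0:=\frac{(p_r-2\kappa)w_r}{\sum_{j<r}(p_j+2\kappa)w_j}>1.$$
Suppose that $L=\lfloor\sqrt T/2\rfloor\ge1/\kappa$, and define
$$M_j=\lceil(p_j+\kappa)L\rceil\ \ (j<r),\qquad M_r=\lfloor(p_r-\kappa)L\rfloor,$$
$$W=\sum_{j<r}M_jw_j,\qquad \lambda=M_rw_r/W\ge\lambda_0 .$$
All $M_j$ are at most $L$. A \emph{cell} is a register for $\varphi_L$, and a \emph{queue} consists of $L$ cells. Write $\varphi_L^{(a)}(z)$ for the fingerprint in cell $a$. To \emph{advance} a queue against a unit vector $\nu$ of another register, Bob applies the orthogonal map
$$O_z:\quad \nu\mapsto\varphi_L^{(L)}(z)\mapsto\varphi_L^{(L-1)}(z)\mapsto\cdots\mapsto\varphi_L^{(1)}(z)\mapsto\nu,$$
which fixes the orthogonal complement of these vectors.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.95\textwidth}{
\begin{enumerate}
\item Set $A=A_0:=3\lambda^{-L/2}$. For one call, add $A\varphi_L(z)$ in every round to a cell called the \emph{store}.
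\item Repeat the following block $L$ times.
\begin{enumerate}
\item Set $\eta_j=A\sqrt{w_j/W}$ for $j\le r$, and take $r$ new queues. By an orthogonal map, split the content $\beta$ of the store so that the first $M_j$ cells of queue $j$ each hold $\sqrt{w_j/W}\,\beta$, for all $j<r$.
\item For each of $L$ calls, take a new flag register $\R^{r-1}$. In round $j<r$, advance queue $j$ against $e_j$. In round $r$, subtract $\eta_ru$ from the flag register and advance queue $r$ against $-u$.
\item By an orthogonal map, put $M_r^{-1/2}$ times the sum of the last $M_r$ cells of queue $r$ into a new store. Multiply $A$ by $\sqrt\lambda$.
\end{enumerate}
\item Transfer from $\varphi_L$ in the store to $\varphi_*$ in one call, and read.
\end{enumerate}}}
\caption{The queue attack. It uses $L^2+2\le T$ calls.}\label{fig:two}
\end{figure}

\begin{thm}\label{thm:A2}
Let $p$ be late. There is $T_0=T_0(p)$ such that, for $T_0\le T\le d^2$ and every $x$, the attack in Figure \ref{fig:two} causes termination with probability at most $Ce^{-c\sqrt T}/d$. It outputs $x$ without termination with probability at least $0.99$.
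\end{thm}

Neither attack needs Alice to reveal any of her coins. Apart from the factor $1/d$, the queue attack does not depend on the form of the tests either; see Remark \ref{rem:any}.

\section{Privacy Analysis}\label{sec:priv}
Example \ref{ex:two} shows that Bob can gain information in a round without causing any disturbance. So we cannot charge his progress to his risk round by round. Instead we compare two executions with independent records in different positions. In each round at least one of them is testing, and the record of the other looks like a test string to it. This nearly preserves their inner product. For balanced schedules, it follows that Bob's gain when the record comes last is offset by his losses when it comes earlier.

\begin{thm}\label{thm:L1}
If $p$ is balanced, then $\Risk_p(d,T)\ge c/(dT)$ for all $T\ge1$.
\end{thm}

For any schedule, the same comparison shows that Bob can at most double his progress in $L$ calls, unless he accepts a risk of $e^{-O(L)}/d$. Choosing $L$ near $\sqrt T$ gives the following.

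\begin{thm}\label{thm:L2}
For every schedule and all $T\ge1$, $\Risk_p(d,T)\ge c\,e^{-C\sqrt T}/d$.
\end{thm}

We combine the four theorems, using Theorem \ref{thm:A1} when $T<T_0$.

\begin{cor}\label{cor:main}
If $p$ is balanced, then $\Risk_p(d,T)=\Theta(1/(dT))$ for $T\ge2$. If $p$ is late, then for $2\le T\le d^2$,
$$c\,e^{-C\sqrt T}/d\ \le\ \Risk_p(d,T)\ \le\ Ce^{-c\sqrt T}/d .$$
\end{cor}

\section{Consequences for the Perceptron}\label{sec:per}
The uniform schedule is balanced. For one call its risk is bounded below by a constant (Remark \ref{rem:one}), so the factor $1/d$ appears with the second pass. For a whole training set we obtain the following.

\begin{cor}\label{cor:N}
Let $p$ be balanced. Suppose that $N$ independent uniform records are each queried $T\ge2$ times, in a fixed order known to Bob. The largest $N$ for which he can output each record without termination, with probability at least $0.95$ per record, is $\Theta(dT)$.
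\end{cor}

The training loop of \cite{YYF} XORs the indices with a new mask in each pass, but sends the labels openly. If the labels are independent fair bits, two different masks give the same first $2^j$ labels with probability at most $2^{-2^{j-1}}$. With high probability, the first $O(\log N)$ labels of each later pass then tell Bob how it lines up with the first pass.

Alice might prefer to run the tests before exposing her record, and so favour the last round. Corollary \ref{cor:main} says how far she can go. With three rounds and $p_1=p_2$, the $1/(dT)$ law holds up to and including $p_3=2/3$, and fails above it. With two rounds, the uniform order is already on the boundary. No bias towards the first round has this effect, since every schedule with $p_1\ge p_r$ is balanced.

\section{Conclusion and Discussion}
Under repetition, the risk of reading a record follows one of two laws, and \eqref{eq:bal} decides which. The lower bounds describe Alice's best case. They do not cover prior knowledge about the records, or the answer bits and noisy examples released during training. We have not determined the constants, or the risk for late schedules beyond $T=d^2$, where it is already $e^{-\Omega(d)}$. We have also not tried to minimise Bob's memory. A natural next question is what replaces \eqref{eq:bal} when a call contains several data rounds.

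\begin{thebibliography}{99}
\bibitem{Ab} J. \AA berg. Catalytic coherence. \emph{Phys. Rev. Lett.}, 113:150402, 2014.
\bibitem{Amb} A. Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.}, 64:750--767, 2002.
\bibitem{AL} J. M. Arrazola and N. L\"utkenhaus. Quantum fingerprinting with coherent states and a constant mean number of photons. \emph{Phys. Rev. A}, 89:062305, 2014.
\bibitem{BCWW} H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. Quantum fingerprinting. \emph{Phys. Rev. Lett.}, 87:167902, 2001.
\bibitem{GLM} V. Giovannetti, S. Lloyd, and L. Maccone. Quantum private queries: security analysis. arXiv:0809.1934, 2008.
\bibitem{HW} E. H\"anggi and S. Winkler. Impossibility of quantum private queries. arXiv:2501.12842, 2025.
\bibitem{HK} L. Hardy and A. Kent. Cheat sensitive quantum bit commitment. \emph{Phys. Rev. Lett.}, 92:157901, 2004.
\bibitem{Ken} R. S. Kennedy. A near-optimum receiver for the binary coherent state quantum channel. \emph{MIT RLE Quarterly Progress Report}, 108:219--225, 1973.
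\bibitem{Kwiat} P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, and M. Kasevich. Interaction-free measurement. \emph{Phys. Rev. Lett.}, 74:4763, 1995.
\bibitem{LL} C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester. arXiv:1410.0932, 2014.
\bibitem{NSBU} D. Nagaj, O. Sattath, A. Brodutch, and D. Unruh. An adaptive attack on Wiesner's quantum money. arXiv:1404.1507, 2014.
\bibitem{Wies} F. Wiesner, Z. Chaoui, D. Kessler, A. Pappa, and M. Karvonen. Why cut-and-choose quantum state verification cannot be both efficient and secure. arXiv:2512.11358, 2025.
\bibitem{Xu} S. Xu, Y. Tan, Y. Ding, and J. Szefer. OQRAM: Oblivious quantum random access memory for securing delegated quantum queries. arXiv:2607.27171, 2026.
\bibitem{YYF} S. Ying, M. Ying, and Y. Feng. Quantum privacy-preserving perceptron. arXiv:1707.09893, 2017.
\end{thebibliography}

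\appendix
\section{Proofs for Theorems}
For a random vector $X$, write $\|X\|_2=(\E|X|^2)^{1/2}$.

\subsection{Proof of Theorem \ref{thm:A1}}
When analysing an attack, we let Alice record each failed check as an \emph{alarm} and continue. The termination probability is at most the expected number of alarms. Restoring termination lowers the success probability by at most the same amount. We use two lemmas, proved below.

\begin{lem}\label{lem:opt}
Given Alice's coins, Bob's memory is the mixture of coherent states obtained by applying $F_x$ in data rounds and, in each test round, $F_y$ or $F_{y'}$ according to an independent fair coin. A test round entered with the random vector $\alpha$ raises an alarm with probability at most $\frac14\E|F_y(\alpha)-F_{y'}(\alpha)|^2$. Data rounds raise none. If the output register holds $\beta$, reading gives $x$ with probability at least $1-e^{-9}-|\beta-3\varphi_*(x)|$.
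\end{lem}

\begin{lem}\label{lem:tr}
Let $\varphi,\varphi'$ be fingerprints of dimensions at least $D$, such that $|\varphi(y)-\varphi(y')|+|\varphi'(y)-\varphi'(y')|\le\gamma$ on edges. A transfer in $L$ calls, started at $\alpha_0$, raises at most $C\gamma^2|\alpha_0|^2/(DL)$ alarms on average. Its final vector is within $C|\alpha_0|/\sqrt D$, in $\|\cdot\|_2$, of the image of $\alpha_0$ under the quarter turn from $\varphi(x)$ to $\varphi'(x)$.
\end{lem}

By Lemma \ref{lem:opt}, Step 1 raises at most $rL(3/L)^2/d$ alarms on average. It produces a vector $\alpha_0$ with $|\alpha_0|\le3r$. The data rounds contribute exactly $3\varphi_1(x)$ to it. Each test string $z$ is uniform, so $\|\<\varphi_1(z),\varphi_1(x)\>\|_2=d^{-1/2}$. Hence
$$\|\<\alpha_0,\varphi_1(x)\>-3\|_2\le3r/\sqrt d .$$

For $T\ge3$, apply Lemma \ref{lem:tr} with $D=d$, $\gamma=O(d^{-1/2})$, and then with $D=\binom d2$, $\gamma=O(1)$. Each transfer raises $O(1/(d^2L))$ alarms on average. For $T=2$, take $D=d$ and $\gamma=O(1)$, which gives $O(1/d)$. In both cases the total is $O(1/(dT))$, and the output register ends within $O(d^{-1/2})$ of $3\varphi_*(x)$ in $\|\cdot\|_2$. The success probability is therefore at least $1-e^{-9}-O(d^{-1/2})$. \qed

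\subsubsection{Proof of Lemma \ref{lem:opt}}
Bob's controlled map commutes with $U_f$, so we may omit $U_f$. A data state is returned unchanged. A test round produces
$$(|y;b\>|F_y(\alpha)\>+s|y';b\>|F_{y'}(\alpha)\>)/\sqrt2 .$$
Tracing out the message gives the stated mixture. With $\Delta=F_y(\alpha)-F_{y'}(\alpha)$, the alarm probability is $(1-e^{-|\Delta|^2/2})/2\le|\Delta|^2/4$. Finally, $|3\varphi_*(x)\>$ is read correctly with probability $1-e^{-9}$, and the trace distance between $|\beta\>$ and $|\beta'\>$ is at most $|\beta-\beta'|$. \qed

\subsubsection{Proof of Lemma \ref{lem:tr}}
Let $\theta=\pi/(2L)$, and let $R_z$ be the rotation. Let $Q$ project onto the span of $\varphi(y),\varphi(y'),\varphi'(y),\varphi'(y')$. We claim that
\begin{equation}\label{eq:Q}
\E Q\preceq(2/D)I .
\end{equation}
The projection is block diagonal, with rank at most two on each register. On a register of level $m$, the invariance of the edge distribution under XOR shifts makes $\E Q$ diagonal. Its invariance under coordinate permutations then makes $\E Q$ scalar. On the output register $\E Q=2^{1-d}I$. This proves \eqref{eq:Q}.

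If $\beta$ is independent of the edge, $|\beta|=|\alpha_0|$ and $z\in\{y,y'\}$, it follows that
\begin{equation}\label{eq:skip}
\|(R_z-I)\beta\|_2\le\theta\|Q\beta\|_2\le\theta|\alpha_0|\sqrt{2/D}.
\end{equation}
Compare the actual vector $\alpha$ with the vector $\beta$ obtained by skipping all test rounds. Data rounds preserve $|\alpha-\beta|$. In a test round, $R_z\alpha-\beta=R_z(\alpha-\beta)+(R_z-I)\beta$. Summing \eqref{eq:skip} over fewer than $rL$ rounds proves the second claim.

For the first claim, let $\beta$ skip only the earlier test rounds of the current call. It is independent of the current edge, and the same argument gives $\|\alpha-\beta\|_2\le C|\alpha_0|/\sqrt D$. Thus $\|Q\alpha\|_2\le C|\alpha_0|/\sqrt D$. Since $R_z=\exp\big(\theta(\varphi'(z)\varphi(z)^{\mathsf T}-\varphi(z)\varphi'(z)^{\mathsf T})\big)$, we have $\|R_y-R_{y'}\|\le2\theta\gamma$. Also $R_y-R_{y'}=(R_y-R_{y'})Q$. So each test round raises an alarm with probability at most $C\theta^2\gamma^2|\alpha_0|^2/D$. Summing over the rounds finishes the proof. \qed

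\subsection{Proof of Theorem \ref{thm:A2}}
Since $L\le d/2$, the dimension of a cell satisfies
$$D=\binom dL=\frac dL\binom{d-1}{L-1}\ge\frac dL\,2^{L-1}.$$
Every memory vector below has norm at most $B=CL^2$, which bounds the total length of all displacements.

Let $G$ be the event that, in every block, each position $j<r$ occurs at most $M_j$ times and position $r$ occurs at least $M_r$ times. By Hoeffding's inequality, $\Pr(G^c)\le rLe^{-2\kappa^2L}$.

(1) \emph{The ideal evolution.} Omit the additions in the test rounds of Step 1. In the test rounds of Step 2, replace $O_z$ by the identity, but keep the subtraction of $\eta_ru$. The resulting vector $\beta$ depends only on $x$ and the positions. We show that, on $G$, the store holds $A\varphi_L(x)$ between blocks, and that in each test round $\beta$ is orthogonal to $\nu$ just before the advance.

The first statement holds after Step 1. Suppose that it holds at the start of a block. Then the first $M_j$ cells of queue $j<r$ each hold $\eta_j\varphi_L(x)$. Flag coordinate $j$ is always zero before round $j<r$. There are two cases for a call.
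\begin{itemize}
\item The position is $j<r$. On $G$, queue $j$ is not yet exhausted, so the flag becomes $\eta_je_j$. Since $\<u,\eta_je_j\>=\eta_r$, the subtraction leaves it orthogonal to $u$.
\item The position is $r$. The flag is zero until the subtraction makes it $-\eta_ru$. The advance then appends $\eta_r\varphi_L(x)$ to queue $r$.
\end{itemize}
At the end of the block, the last $M_r$ cells of queue $r$ each hold $\eta_r\varphi_L(x)$. The new store has amplitude $\sqrt{M_r}\,\eta_r=\sqrt\lambda A$, as required. After $L$ blocks it holds $3\varphi_L(x)$.

(2) \emph{The actual evolution.} Orthogonality of characters gives $\E\,\varphi_L(z)\varphi_L(z)^{\mathsf T}=I/D$ for uniform $z$. Fix positions in $G$. By (1), $O_z$ moves only the components of $\beta$ along the vectors $\varphi_L^{(a)}(z)$ in a test round. Therefore
\begin{equation}\label{eq:O}
\|(O_z-I)\beta\|_2\le2B/\sqrt D .
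\end{equation}
After Step 1, the actual vector $\alpha$ is within $rA_0$ of $\beta$. Using $O_z\alpha-\beta=O_z(\alpha-\beta)+(O_z-I)\beta$, we obtain throughout Step 2
\begin{equation}\label{eq:dev}
\|\alpha-\beta\|_2\le rA_0+2rL^2B/\sqrt D\le Ce^{-cL}.
\end{equation}

(3) \emph{Alarms.} From the definition of $O_z$,
$$\|O_y-O_{y'}\|\le C|\varphi_L(y)-\varphi_L(y')|\le C\sqrt{L/d}.$$
On $G$, split $\alpha=\beta+(\alpha-\beta)$ and use \eqref{eq:O} and \eqref{eq:dev}. On $G^c$, use $|\alpha|\le B$. For each test round of Step 2 this gives
$$\E|(O_y-O_{y'})\alpha|^2\le C\Big(\frac{B^2}D+\frac Ld\,e^{-cL}+\frac Ld\,B^2\Pr(G^c)\Big).$$
There are fewer than $rL^2$ such rounds. Step 1 raises at most $rA_0^2L/d$ alarms on average, and Step 3 at most $CB^2/D$, by Lemma \ref{lem:tr}. The total is at most $Ce^{-cL}/d$.

By (1), \eqref{eq:dev} and Lemma \ref{lem:tr}, conditionally on $G$ the output register ends within $Ce^{-cL}$ of $3\varphi_*(x)$ in $\|\cdot\|_2$. So the success probability is at least $1-e^{-9}-Ce^{-cL}$, which exceeds $0.99$ for $T\ge T_0$. \qed

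\begin{rem}\label{rem:any}
Replace \eqref{eq:test} by any random pure test state, chosen independently of $x$ and the positions, whose data qubits give a uniform string when measured. Given the test state, let $y,y'$ be two independent outcomes of that measurement. The alarm probability is then $\E(1-e^{-|\Delta|^2/2})\le\frac12\E|\Delta|^2$, and Bob's memory evolves as though the string had been measured. Use $\varphi_*$ in place of $\varphi_L$, and read the last store directly. Parts (1)--(3) hold with $D=2^d$ and with $1$ in place of $L/d$. So the risk is at most $Ce^{-c\sqrt T}$, however entangled the tests are.
\end{rem}

\subsection{Proof of Theorem \ref{thm:L1}}
Purify Bob's strategy and absorb $U_f^{-1}$ into it. It then consists of an initial unit vector, an isometry $V$ for each round, and a final projective measurement $\{\Pi_x\}$. If Alice sends $\tau$ and does not terminate, his unnormalised memory $\sigma$ becomes $K\sigma$, where $K=(\<\tau|\otimes I)V(|\tau\>\otimes I)$ is a contraction. The probability of terminating in this round is $\|V(\tau\otimes\sigma)-\tau\otimes K\sigma\|^2$.

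Let $\omega$ denote Alice's coins in the first $t$ calls, and let $\psi_x$ be the resulting memory. Put
$$v=\E_x\psi_x,\qquad\Var(\psi)=\E_x\|\psi_x\|^2-\|v\|^2,\qquad\Phi_t=\E_\omega\Var(\psi).$$
Then $\Phi_0=0$. Since $\E_x\|\Pi_xv\|^2\le2^{-d}$, a successful strategy has $\sqrt{0.95}\le\sqrt{\Phi_T}+2^{-d/2}$. Thus
\begin{equation}\label{eq:end}
\Phi_T\ge1/3 .
\end{equation}

Fix a call, with isometries $V_1,\dots,V_r$. A \emph{run} of this call is specified by an initial family $(\psi_x)$ with norms at most one, a position $i$ and a class $b$. Let $\rho_{x,\ell}$ be the memory vector after $\ell$ rounds, averaged over $(y,y',s)$, and let $m_\ell=\E_x\rho_{x,\ell}$. The \emph{cost} of the run is its termination probability, averaged over $x,y,y',s$.

\begin{lem}\label{lem:test}
In each test round $\ell$ of a run of cost $q$, for uniform $z$,
$$\E_z\big\|V_\ell(|z;b\>\otimes m_{\ell-1})-|z;b\>\otimes m_\ell\big\|^2\le Cdq .$$
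\end{lem}

\begin{lem}\label{lem:ip}
Consider two runs with the same class, costs at most $q$, and means $m_\ell,m'_\ell$. If $\ell$ is a test round in at least one of them, then
$$|\<m_\ell,m'_\ell\>-\<m_{\ell-1},m'_{\ell-1}\>|\le C\sqrt{dq}.$$
\end{lem}

Fix the coins $\omega$ before call $t$. Let $q_\omega$ be the probability, given $\omega$, of terminating in this call, and put $\delta=\sqrt{dq_\omega}$. Fix $b$, and consider the $r$ runs that start from $(\psi_x)$. Their costs are at most $2q_\omega/\min_jp_j$. Write $m^i_\ell$ for the means of the run with position $i$. By Lemma \ref{lem:ip},
\begin{equation}\label{eq:cross}
\<m^i_\ell,m^j_\ell\>=\|v\|^2+O(\delta)\qquad(i\ne j,\ \ell\le r).
\end{equation}

Put $\Delta_i=\|m^i_r\|^2-\|v\|^2$. We first show that
\begin{equation}\label{eq:early}
\Delta_j\ge-C\delta\qquad(j<r).
\end{equation}
Applying Lemma \ref{lem:ip} to a run and itself shows that a test round changes $\|m_\ell\|^2$ by $O(\delta)$. So $\|m^r_j\|^2=\|v\|^2+O(\delta)$, and \eqref{eq:cross} gives
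$$\|m^j_j\|^2\ge2\,\mathrm{Re}\<m^j_j,m^r_j\>-\|m^r_j\|^2\ge\|v\|^2-C\delta .$$
The remaining rounds of run $j$ are tests, which proves \eqref{eq:early}.

Let $\vartheta=\sqrt{p_r}/\sum_{j<r}\sqrt{p_j}$. Since $p$ is balanced, $\vartheta\le1$. The numbers $a_r=\sqrt{p_r}$ and $a_j=-\vartheta\sqrt{p_j}$ ($j<r$) sum to zero. Hence \eqref{eq:cross} yields
$$0\le\Big\|\sum_ia_im^i_r\Big\|^2=p_r\Delta_r+\vartheta^2\sum_{j<r}p_j\Delta_j+O(\delta).$$
Adding \eqref{eq:early} with weights $(1-\vartheta^2)p_j$ gives $\sum_ip_i\Delta_i\ge-C\delta$.

By convexity, the expected value of $\|\E_x\psi_x\|^2$ after the call is at least $\E_b\sum_ip_i\|m^i_r\|^2\ge\|v\|^2-C\delta$. Moreover $\E_x\|\psi_x\|^2$ cannot increase. With $q_t=\E_\omega q_\omega$, we conclude that
\begin{equation}\label{eq:step}
\Phi_t\le\Phi_{t-1}+C\sqrt{dq_t}.
\end{equation}
Now \eqref{eq:end} and Cauchy--Schwarz give $1/3\le C\sqrt{dT\sum_tq_t}$. The sum $\sum_tq_t$ is the termination probability. \qed

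\subsubsection{Proof of Lemma \ref{lem:test}}
Fix $x$, and let $q_x$ be the cost for this $x$. Let $\sigma^s_\ell$ be the memory after $\ell$ rounds, as a function of $(y,y',s)$. Write $X\approx Y$ if $\|X-Y\|_2\le C\sqrt{q_x}$, averaging over $(y,y',s)$. We construct functions $g_\ell$ on the cube such that $\sigma^s_\ell\approx g_\ell(y)$ and, in test rounds,
\begin{equation}\label{eq:g}
V_\ell(|y;b\>\otimes g_{\ell-1}(y))\approx|y;b\>\otimes g_\ell(y).
\end{equation}

Start with $g_0=\psi_x$. In the data round, set $g_\ell=Kg_{\ell-1}$. In a test round, define $g_\ell$ and $h$ by
$$V_\ell(|y;b\>\otimes g_{\ell-1}(y))=|y;b\>\otimes g_\ell(y)+h(y),\qquad(\<y;b|\otimes I)h(y)=0 .$$
We have $|y;b\>=(\tau^++\tau^-)/\sqrt2$. For both signs, $g_{\ell-1}(y)\approx\sigma^\pm_{\ell-1}$ and $V_\ell(\tau^\pm\otimes\sigma^\pm_{\ell-1})\approx\tau^\pm\otimes\sigma^\pm_\ell$. Therefore
\begin{equation}\label{eq:split}
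|y;b\>\otimes g_\ell(y)+h(y)\approx|y;b\>\otimes\frac{\sigma^+_\ell+\sigma^-_\ell}2+|y';b\>\otimes\frac{\sigma^+_\ell-\sigma^-_\ell}2 .
\end{equation}
So the part of $h(y)$ orthogonal to $|y';b\>$ is $\approx0$. But $h(y)$ does not depend on $y'$. Averaged over the $d$ neighbours $y'$, that part has squared norm at least $(1-1/d)\|h(y)\|^2$. Hence $h(y)\approx0$, which is \eqref{eq:g}. Then \eqref{eq:split} gives $\sigma^\pm_\ell\approx g_\ell(y)$. This completes the induction, which has only $r$ steps.

Exchanging $y$ and $y'$ changes $\tau^s$ by a global sign, so it leaves $\sigma^s_\ell$ unchanged. Thus $g_\ell(y)\approx g_\ell(y')$. The Fourier expansion on the cube gives the Poincar\'e inequality
$$\E\|g(y)-g(y')\|^2=\sum_J\frac{4|J|}d\|\hat g(J)\|^2\ge\frac4d\,\E\|g-\E g\|^2 .$$
Since also $\|\E g_\ell-\rho_{x,\ell}\|\le C\sqrt{q_x}$, we get $\|g_\ell(y)-\rho_{x,\ell}\|_2\le C\sqrt{dq_x}$. Substitute this into \eqref{eq:g}, and average over $x$ using convexity. \qed

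\subsubsection{Proof of Lemma \ref{lem:ip}}
If both runs are testing, apply Lemma \ref{lem:test} to both with the same $z$, and use the fact that $V_\ell$ preserves inner products. Otherwise, suppose that the first run is in its data round. Convexity gives
$$\E_x\big\|V_\ell(|+\>|x\>\otimes\rho_{x,\ell-1})-|+\>|x\>\otimes\rho_{x,\ell}\big\|^2\le q .$$
Apply Lemma \ref{lem:test} to the second run with $z=x$. The states $|+\>|x\>$ and $|x;b\>$ have inner product $1/\sqrt2$, and all the vectors have norm at most one. So preservation of inner products gives
$$\E_x\big|\<\rho_{x,\ell},m'_\ell\>-\<\rho_{x,\ell-1},m'_{\ell-1}\>\big|\le C\sqrt{dq}.$$
The claim follows because $m_\ell=\E_x\rho_{x,\ell}$. \qed

\begin{rem}\label{rem:one}
Take $T=1$, the uniform three-round schedule, and termination probability $q$. Let $g^b$ be the function $g_1$ above for position 2 and class $b$; it does not depend on the record. If the record comes first, \eqref{eq:g} shows that the memory after round 1 is within $O(\sqrt q)$ of $(g^0(x)+g^1(x))/2$ in $\|\cdot\|_2$. It therefore changes by $O(\sqrt q)$ when $x$ is replaced by a random neighbour. The later rounds do not depend on $x$, so in this case Bob succeeds with probability at most $1/2+O(\sqrt q)$. His overall success probability is at most $5/6+O(\sqrt q)$. Hence $\Risk_p(d,1)=\Omega(1)$.
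\end{rem}

\subsection{Proof of Theorem \ref{thm:L2}}
Let $L=\lceil\sqrt T\rceil$, and divide the calls into at most $L$ windows of at most $L$ calls. Fix a window and the earlier coins $\omega$. Let $(\psi_x)$ be the memory at its start, with $v=\E_x\psi_x$ and $\mu=\E_x\|\psi_x\|^2$. Let $q_\omega$ be the probability, given $\omega$, of terminating in the window.

Fix the sequences $\mathbf i$ of positions and $\mathbf b$ of classes in the window. They define a chain of runs, in which the final family $(\rho_{x,r})$ of each run starts the next. By linearity and independence of the calls, the final mean $m^{\mathbf i}$ is Bob's memory averaged over $x$ and over the edges and signs of the window. The termination probability of a call is a positive semidefinite quadratic form in its initial vector, so this averaging cannot increase it. Every run in the chain thus has cost at most $(2/\min_jp_j)^Lq_\omega$.

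Choose $\mathbf i'$ that differs from $\mathbf i$ in every call, and keep $\mathbf b$. No round is a data round in both chains. Summing Lemma \ref{lem:ip} over the window gives
$$|\<m^{\mathbf i},m^{\mathbf i'}\>-\|v\|^2|\le\varepsilon:=e^{CL}\sqrt{dq_\omega}.$$
Since $\|m^{\mathbf i'}\|^2\le\mu$, we have
$$\|m^{\mathbf i}\|^2\ge2\,\mathrm{Re}\<m^{\mathbf i},m^{\mathbf i'}\>-\|m^{\mathbf i'}\|^2\ge2\|v\|^2-\mu-2\varepsilon .$$
Given $\omega,\mathbf i,\mathbf b$, the expected variance after the window is therefore at most
$$\mu-\|m^{\mathbf i}\|^2\le2\Var(\psi)+2\varepsilon .$$
Let $q$ be the total termination probability. Averaging shows that each window takes $\Phi$ to at most $2\Phi+2e^{CL}\sqrt{dq}$. By \eqref{eq:end}, $1/3\le2^{L+1}e^{CL}\sqrt{dq}$, which is the theorem. \qed

\subsection{Proof of Corollary \ref{cor:N}}
Bob can run Figure \ref{fig:one} for each record in separate registers. The expected number of alarms is at most $CN/(dT)$, which is at most $0.04$ if $N\le c\,dT$. Each record is then output without termination with probability at least $0.95$.

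Conversely, fix one record $x$, and include the other records in $\omega$. A call on another record applies a contraction independent of $x$, so it cannot increase $\Var(\psi)=\E_x\|\psi_x-v\|^2$. By \eqref{eq:end} and \eqref{eq:step}, Alice terminates during the calls on $x$ with probability at least $c/(dT)$. These events are disjoint for different records, so $N\le CdT$. \qed

\end{document}
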